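# MINIMAX UNIFORM RATES FOR ALL COMPONENTS OF AN ADDITIVE MODEL WITH ONE MISMEASURED COVARIATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** When one covariate of an additive regression is observed with classical error, the components of the correctly measured covariates can also become harder to estimate. This paper determines by how much. The error law is known, the components have smoothness at least one, and the response has eight moments and satisfies a conditional second moment bound. The design density is bounded, bounded below on the region of interest, and has positive Sobolev smoothness in the mismeasured covariate. For ordinary smooth and supersmooth errors we find the minimax uniform rate of every component, logarithmic factors included. The lower bounds require a bound on the derivative of the error characteristic function. The mismeasured component has the univariate deconvolution rate. Under ordinary smooth errors the other components have a rate with four regimes, which equals the error-free rate exactly when the order of the error is at most an explicit threshold. Under further restrictions we prove asymptotic normality for these components, and retain the rates when a symmetric error law is estimated from repeated measurements.

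## 1. Introduction

With correctly measured covariates, each component of an additive regression can be estimated as fast as a regression on one variable (Stone, 1985; Horowitz and Mammen, 2004). In applications one covariate, such as ability in a wage equation, is often available only through a noisy proxy. It may be merely a control, while the effects of interest belong to accurately recorded variables. One then wants to know how much the noisy control harms the estimation of those effects.

We study this question in the model

$$Y=g(X^*)+m_1(Z_1)+\cdots+m_D(Z_D)+U,\tag{1.1}$$

$$X=X^*+\epsilon ,\tag{1.2}$$

where $(Y,X,Z)$ is observed, $\epsilon$ is a classical measurement error, and the intercept is absorbed in $g$. Dong, Otsu and Taylor (2022), hereafter DOT, estimate this model by a ridge-regularized series method followed by one backfitting step. Their Theorem 2 gives one uniform rate for $g$ and the $m_d$, and they leave the optimal rates open.

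We find the optimal rates. Let $s\ge1$ and $t\ge1$ be the smoothness of $g$ and of the $m_d$, let $\alpha>0$ be the smoothness of the design density in $X^*$, and put $\ell=(\log n)/n$. The results hold under the design and moment conditions of Assumption 2, and the lower bounds also use Assumption 6.

For a known ordinary smooth error of any order $\beta>0$, the minimax uniform rate for $g$ is $\ell^{s/(2s+2\beta+1)}$. For each $m_d$ it is

$$\rho_n=\max\big\{\ell^{1/\nu_1},\ \ell^{1/\nu_2},\ \ell^{1/\nu_3},\ (\ell/n)^{1/\nu_4}\big\},\tag{1.3}$$

where

$$\nu_1=2+\frac1t,\qquad \nu_2=\frac{2s+2\beta}{s+\alpha},\qquad \nu_3=\frac1t+\frac{2\alpha+2\beta}{s+\alpha},\qquad \nu_4=\nu_2+\nu_3+\frac1{s+\alpha}.$$

For a supersmooth error of order $\gamma$, the rates are $(\log n)^{-s/\gamma}$ for $g$ and $(\log n)^{-(s+\alpha)/\gamma}$ for $m_d$. In DOT's benchmark case $s=t=\alpha=2$, the comparison is as follows.

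| Error | Rate reported by DOT | Minimax rate, $g$ | Minimax rate, $m_d$ |
|---|---|---|---|
| Ordinary smooth | $n^{-6/(19+10\beta)}$, for $\beta>1/2$ | $\ell^{2/(5+2\beta)}$ | $\ell^{2/\max(5,\,3+\beta)}$ |
| Laplace | $n^{-2/13}$ | $\ell^{2/9}$ | $\ell^{2/5}$ |
| Normal | $(\log n)^{-3/5}$ | $(\log n)^{-1}$ | $(\log n)^{-2}$ |

In this case a Laplace error in the control does not affect the rate for the other components at all.

Apart from DOT, the closest work is Han and Park (2018), where all covariates are contaminated by ordinary smooth errors. Their smooth backfitting estimator attains the univariate deconvolution rate for $\beta<1/2$ and has a slower rate for $\beta>1/2$. Liang (2000) and Lee, Han and Park (2018) study partially linear versions of such models. The univariate problem is treated by Fan and Truong (1993). We know of no earlier minimax analysis of the correctly measured components in (1.1).

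Our estimator combines the double residual method of Robinson (1988) with the unbiased local polynomial moments of Delaigle, Fan and Carroll (2009). We write the residual covariance as a determinant and estimate its rows from separate subsamples. Removing bias through separate subsamples is the idea of Newey and Robins (2018). The last term of (1.3) is related to the rate for quadratic functionals in deconvolution (Butucea, 2007).

The lower bounds use a heavy-tailed baseline design, as in Fan (1991), and random bumps, as in Birgé and Massart (1995), Robins et al. (2009) and Kennedy et al. (2024). The mixture inequalities in the last three papers need perturbations with disjoint supports, a property that convolution with the error destroys. We replace them by Lemma 7, which rests on an entropy contraction inequality of Ahlswede and Gács (1976).

Section 2 defines the model class and the estimator. Section 3 gives the rates, the lower bounds and the limiting distribution. Section 4 treats an unknown error law, and Section 5 concludes. Proofs are in the Appendix.

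**Notation.** Let $h^{\rm ft}(\tau)=\int h(x)e^{\mathrm i\tau x}dx$ and $\|h\|_{H^a}^2=\int|h^{\rm ft}(\tau)|^2(1+|\tau|)^{2a}d\tau$. The norm $\|h\|_{C^a}$ is the sum of the sup norms of the derivatives of order at most $\lceil a\rceil-1$ and the Hölder constant, with exponent $a-\lceil a\rceil+1$, of the last of them. The error density is $f_\epsilon$, and $\phi=f_\epsilon^{\rm ft}$. The letters $c,C$ denote positive constants that depend neither on $n$ nor on the distribution within the class considered. The symbols $\lesssim$ and $\asymp$ hide such constants.

## 2. Setup and estimator

Let $Z\in[0,1]^D$ with $D$ fixed, and write $m(z)=\sum_dm_d(z_d)$. We estimate $g$ on a nondegenerate compact interval $\mathcal I$, contained in a bounded open interval $\mathcal I^+$.

**Assumption 1.**

**(1)** The data are $n$ i.i.d. copies of $(Y,X,Z)$ satisfying (1.1) and (1.2), with $E[U|X^*,Z]=0$ and $\int_0^1m_d=0$ for all $d$.

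**(2)** $\epsilon$ is independent of $(Y,X^*,Z)$, its density is known, and $\phi$ has no zeros.

**Assumption 2.** For constants $s,t\ge1$, $\alpha>0$ and $C_0$:

**(1)** $(X^*,Z)$ has a density $f$, with $f\ge1/C_0$ on $\mathcal I\times[0,1]^D$. Also $EY^8\le C_0$, and $\{1+E[Y^2|X^*=x,Z=z]\}f(x,z)\le C_0$ for all $(x,z)$.

**(2)** The densities of $(X^*,Z_d)$ and of $(X^*,Z_d,Z_{d'})$, $d\neq d'$, have $H^\alpha$ norm at most $C_0$ in their first argument, for all values of the other arguments.

**(3)** $\|m_d\|_{C^t}\le C_0$ for all $d$. On $\mathcal I^+$, $g$ agrees with a function $g^\circ$ on $\mathbb R$ such that $\|g^\circ\|_{C^s}+\|g^\circ\|_{H^s}\le C_0$.

Let $\mathcal P$ be the class of distributions satisfying both assumptions for a given error law.

Part (2) corresponds to DOT's condition on the design and asks for no smoothness in $z$. For integer $s$, the Sobolev bound in (3) follows from the Hölder bound after multiplying by a cutoff function and enlarging $C_0$. The upper bounds in (1) are stronger than the second moment condition behind DOT's Theorem 2, and we ask for smoothness of $g$ slightly beyond $\mathcal I$. On the other hand, we do not need their global Sobolev conditions on products of regression functions and densities.

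Fix an integer $p\ge\max(s,t,\alpha)$. Fix a nonzero Schwartz function $W\ge0$ with $W^{\rm ft}$ supported on $[-1,1]$, and a nonzero smooth weight $w\geq 0$ with support in the interior of $\mathcal I$. For a frequency cutoff $T$ and $k=0,\dots,2p$, put

$$K_k(x)=T(Tx)^kW(Tx),\qquad \mathbb K_k(x)=\frac1{2\pi}\int e^{-\mathrm i\tau x}\frac{K_k^{\rm ft}(\tau)}{\phi(-\tau)}d\tau .$$

Then $E\,\mathbb K_k(x+\epsilon)=K_k(x)$. For random variables $Q,R$, define the following functions of $u$:

$$\mu_k[Q](u)=E[QK_k(X^*-u)],\qquad S=(\mu_{i+j}[1])_{i,j=0}^p,\qquad S_Q=(\mu_j[Q])_{j=0}^p,$$

$$\Gamma(Q,R)=\begin{pmatrix}S&S_R\\ S_Q'&\mu_0[QR]\end{pmatrix},\qquad 
\operatorname{cov}_u(Q,R)=\mu_0[QR]-S_Q'S^{-1}S_R=\frac{\det\Gamma(Q,R)}{\det S}.$$

The last quantity is the inner product, under the weight $K_0(X^*-u)$, of the residuals from regressing $Q$ and $R$ on polynomials of degree at most $p$ in $X^*$. This regression nearly removes $g(X^*)$. Hence $\operatorname{cov}_u(v(Z),Y-m(Z))$ is close to zero for any additive $v$, which gives an estimating equation for $m$.

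Split the data into subsamples $0,\dots,p+2$, each of size $N=\lfloor n/(p+3)\rfloor$. If $Q$ is a function of $(Y,Z)$, the subsample average $\hat\mu_k[Q](u)$ of $Q\,\mathbb K_k(X-u)$ is unbiased for $\mu_k[Q](u)$. Form $\hat\Gamma(Q,R)$ by estimating row $i$ of $\Gamma(Q,R)$ from subsample $i$, for $i=0,\dots,p+1$. The rows are independent, so $\det\hat\Gamma$ is unbiased for $\det\Gamma$. Compute $\hat S$ and $\hat S_Q$ from subsample $p+2$, and define the bilinear form

$$\hat\Delta(Q,R)=\int \hat w(u)\det\hat\Gamma(Q,R)(u)\,du,\qquad \hat w=w/\det\hat S .$$

Divide $[0,1]$ into $J$ equal cells. Let $\mathcal M$ be the space of functions $v(z)=\sum_dv_d(z_d)$ such that each $v_d$ integrates to zero and is a polynomial of degree at most $p$ on each cell. Our estimators $\hat m=\sum_d\hat m_d\in\mathcal M$ and $\hat g$ are defined by

$$\hat\Delta\big(v(Z),\,Y-\hat m(Z)\big)=0\quad\text{for all }v\in\mathcal M,\tag{2.1}$$

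$$\hat g(u)=(1,0,\dots,0)\,\hat S(u)^{-1}\hat S_{Y-\hat m(Z)}(u).\tag{2.2}$$

Equation (2.1) is a square linear system. Both estimators are set to zero if it is singular or if $\hat S$ is singular somewhere on $\mathcal I$.

**Remark 1.** [Role of the weight] Without division by $\det\hat S$, the equation would weight locations by $w\det S$, which is only as smooth as the design. Deconvolving that weight would inflate the variance bound when $\alpha<\min(s,\beta)$.

## 3. Asymptotic properties

### 3.1. Convergence rates

We begin with a bound that does not restrict the decay of $\phi$. Let

$$\lambda_a=\sup_{|\tau|\le T}\frac{(1+|\tau|)^{-a}}{|\phi(\tau)|},\qquad 
\eta=\lambda_0\sqrt{T\ell},\qquad 
\sigma_n=\sqrt\ell\,\Big(\lambda_\alpha+\sqrt J\lambda_s+\lambda_0^2\sqrt{JT/n}\Big).$$

**Assumption 3.** $T,J\to\infty$, $\ TJ^2\ell=O(1)$, $\ TJ\ell=O(\ell^{1/3})$, $\ \eta\to0$, and $\sigma_n\sqrt{J\log n}\to0$.

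**Theorem 1.** *Under Assumptions 1–3, uniformly over $\mathcal P$:*

**(1)** $\max_d\|\hat m_d-m_d\|_\infty=O_p(J^{-t}+T^{-s-\alpha}+\sigma_n)$.

**(2)** *If also $J\eta=O(1)$, then* $\sup_{\mathcal I}|\hat g-g|=O_p(J^{-t}+T^{-s}+\eta)$.

We specialize this to the two usual classes of errors.

**Assumption 4.** (Ordinary smooth) $|\phi(\tau)|\asymp(1+|\tau|)^{-\beta}$ on $\mathbb R$, for some $\beta>0$.

**Assumption 5.** (Supersmooth) $|\phi(\tau)|\asymp\exp(-c_\epsilon|\tau|^\gamma)$ on $\mathbb R$, for some $c_\epsilon,\gamma>0$.

**Theorem 2.** *Let Assumptions 1 and 2 hold. The following bounds are uniform over $\mathcal P$.*

**(1)** *Under Assumption 4, the choice $T=\rho_n^{-1/(s+\alpha)}$, $J=\lceil\rho_n^{-1/t}\rceil$ gives*

$$\max_d\|\hat m_d-m_d\|_\infty=O_p(\rho_n),$$

*and the choice $T=\ell^{-1/(2s+2\beta+1)}$, $J=\lceil T^{s/t}\rceil$ gives*

$$\sup_{\mathcal I}|\hat g-g|=O_p\big(\ell^{s/(2s+2\beta+1)}\big).$$

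**(2)** *Under Assumption 5, the choice $T=\{(\log n)/(10c_\epsilon)\}^{1/\gamma}$, $J=\lceil n^{1/10}\rceil$ gives*

$$\max_d\|\hat m_d-m_d\|_\infty=O_p\big((\log n)^{-(s+\alpha)/\gamma}\big),\qquad \sup_{\mathcal I}|\hat g-g|=O_p\big((\log n)^{-s/\gamma}\big).$$

### 3.2. Optimality

The next condition holds for the Laplace, gamma, normal and Cauchy laws.

**Assumption 6.** $\phi$ is continuously differentiable on $\{|\tau|\ge1\}$. On that set, $|\phi'(\tau)|\le C|\tau|^{-\beta}$ under Assumption 4, and $|\phi'(\tau)|\le C\exp(-c|\tau|^\gamma)$ under Assumption 5.

**Theorem 3.** *Let the error satisfy Assumption 4 or 5, together with Assumption 6, and let $C_0$ be sufficiently large. Write $r_n^m$ and $r_n^g$ for the corresponding rates in Theorem 2. There is $c>0$ such that, for each $d$,*

$$\liminf_{n\to\infty}\inf_{\tilde m_d}\sup_{P\in\mathcal P}P\big(\|\tilde m_d-m_d\|_\infty\ge cr_n^m\big)\ge\tfrac12,\qquad
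\liminf_{n\to\infty}\inf_{\tilde g}\sup_{P\in\mathcal P}P\Big(\sup_{\mathcal I}|\tilde g-g|\ge cr_n^g\Big)\ge\tfrac12,$$

*where the infima are over all estimators.*

Theorems 2 and 3 together are our main result.

**Remark 2.** [Comparison with the error-free case] The error-free uniform rate is $\ell^{t/(2t+1)}=\ell^{1/\nu_1}$ (Stone, 1982). In the ordinary smooth setting of Theorem 3, it is attainable for $m_d$ if and only if $\max(\nu_2,\nu_3,\nu_4/2)\le\nu_1$, that is,

$$\beta\le\min\Big\{s,\ \ \alpha+\frac{s+\alpha}{2t},\ \ \frac{(s+\alpha)(2t+1)}{4t}-\frac14\Big\}.$$

**Remark 3.** [The four regimes] Suppose $g$ contains an oscillation of frequency $T$ and size $T^{-s}$. Suppose also that, for some values of $Z_d$, the design contains a matching oscillation of size $T^{-\alpha}$. Their product imitates an effect of $Z_d$ of size $T^{-s-\alpha}$. The second term of (1.3) arises when the error hides the oscillation in $g$, and the third when it hides the one in the design. The fourth arises when it hides the correlation between the two.

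All four regimes occur. For $s=t=2$:

| $(\alpha,\beta)$ | $(2,1)$ | $(1/2,2)$ | $(2,3)$ | $(1,2)$ |
|---|---|---|---|---|
| Dominant term | first | second | third | fourth |
| $\rho_n$ | $\ell^{2/5}$ | $\ell^{5/16}$ | $\ell^{1/3}$ | $(\ell/n)^{2/11}$ |

### 3.3. Limiting distribution

**Theorem 4.** *Let Assumptions 1, 2 and 4 hold, with $\beta\le s$, $\nu_2<\nu_1$ and $\nu_4<2\nu_1$. Suppose that $E[U^2|X^*,Z]$ is bounded away from zero and that $E[Y^4|X^*=x,Z=z]f(x,z)$ is bounded. Let $Jn^{-1/(2t+1)}$ tend to infinity and be $O(\log n)$, and let $T=J^{t/(s+\alpha)}$. Then for each $d$ and $z_0\in[0,1]$,*

$$\sqrt{N/V_n}\,\{\hat m_d(z_0)-m_d(z_0)\}\xrightarrow{d}\mathcal N(0,1),$$

*where the conditional variance $V_n$ is defined in Appendix A.4, and both $V_n/J$ and $J/V_n$ are $O_p(1)$.*

**Remark 4.** [Comparison with DOT's second stage] The conditions on $\beta$ cover Laplace errors with $s=t=\alpha=2$. There, the bias and variance orders that accompany DOT's Theorem 4 balance at $n^{-1/4}$. Our standard deviation is $n^{-2/5}$ times an arbitrarily slowly growing factor.

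**Remark 5.** [Confidence intervals] The variance need not be estimated. Compute $\hat m_d(z_0)$ on six disjoint batches of equal size. By Theorem 4, the interval from the smallest to the largest value covers $m_d(z_0)$ with probability tending to $31/32$. This construction is due to Kuchibhotla, Balakrishnan and Wasserman (2024).

## 4. Case of unknown measurement error distribution

Suppose now that $f_\epsilon$ is unknown and that a second measurement $X^r=X^*+\epsilon^r$ is observed.

**Assumption 7.**

**(1)** $\epsilon^r$ has the law of $\epsilon$ and is independent of $(Y,X^*,Z,\epsilon)$. This law is symmetric and has a finite absolute moment of some positive order.

**(2)** Either Assumption 4 holds with $\beta\le\min(s,\alpha)$, and we put $a=\beta$, or Assumption 5 holds, and we put $a=0$.

**(3)** $\|g\,f_{X^*,Z_d}(\cdot,z)\|_{H^a}\le C_0$ for all $d$ and $z$.

Divide the data into $p+4$ equal subsamples. From the additional one, compute the estimator of Delaigle, Hall and Meister (2008),

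$$\check\phi(\tau)=\Big|N^{-1}\sum_j\cos\{\tau(X_j-X_j^r)\}\Big|^{1/2},$$

and use it in place of $\phi$ in $\mathbb K_k$. The estimators are set to zero if $\check\phi$ vanishes somewhere on $[-T,T]$.

**Theorem 5.** *Let Assumption 1 hold except that $f_\epsilon$ is unknown, and let Assumptions 2 and 7 hold. With the tuning of Theorem 2, the estimators based on $\check\phi$ attain the rates of Theorem 2.*

In contrast to DOT's Theorem 5, no additional term appears in the rates. We do not claim a lower bound for the experiment with two measurements.

## 5. Conclusion

Over the class of Assumption 2, and for errors satisfying Assumption 6, we have determined the minimax uniform rate of each component of (1.1). The rate for the mismeasured component is the univariate one. The rate for the correctly measured components also depends on the smoothness of $g$ and of the design.

In the ordinary smooth case our tuning uses $s$, $t$ and $\alpha$. Adaptation, smoothness below one, and finite sample performance are not addressed here.

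## Appendix A. Proofs for Section 3

The lemmas used below are in Appendix C. We identify a function $v$ of $z$ with the random variable $v(Z)$. For an additive function put $\|v\|_r=\sum_d\|v_d\|_{L_r[0,1]}$.

Let $b_k$, $k\le DJ(p+1)$, be the Legendre polynomials of degree at most $p$, each transplanted to one cell of one coordinate, extended by zero and multiplied by $J$. Thus $\|b_k\|_\infty\le J$ and $\|b_k\|_1\le1$. By equivalence of norms on polynomials, each $v\in\mathcal M$ can be written as

$$v=\sum_k\theta_kb_k,\qquad \sum_k|\theta_k|\le C\|v\|_1,\qquad \max_k|\theta_k|\le C\|v\|_\infty/J.\tag{A.1}$$

Let $m^J\in\mathcal M$ be the componentwise $L_2$ projection of $m$, so that $\|m-m^J\|_\infty\le CJ^{-t}$. Put

$$\tilde Y=Y-m^J(Z),\qquad \bar\Delta(Q,R)=\int\hat w\det\Gamma(Q,R)\,du,\qquad \mathcal E=\hat\Delta-\bar\Delta .$$

The form $\bar\Delta$ is symmetric and depends only on subsample $p+2$. By Lemmas 1 and 2, $\sup_{\mathcal I}|\hat S-S|\le C\eta$ with probability tending to one. Hence so does

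$$w/2\le\hat w\det S\le2w.\tag{A.2}$$

### A.1. Proof of Theorem 1

By Lemma 4, Lemma 5(2) and Assumption 3, with probability tending to one every $e\in\mathcal M$ satisfies

$$\|e\|_\infty\le C\sup_{0\ne v\in\mathcal M}|\hat\Delta(v,e)|/\|v\|_1.$$

Hence (2.1) has a unique solution. From now on let $e=\hat m-m^J$. Then $\hat\Delta(v,e)=\bar\Delta(v,\tilde Y)+\mathcal E(v,\tilde Y)$ for $v\in\mathcal M$, and part (1) follows from Lemmas 3 and 5(1). We record this identity as

$$\bar\Delta(v,e)=\bar\Delta(v,\tilde Y)+\mathcal E(v,\tilde Y)-\mathcal E(v,e).\tag{A.3}$$

For part (2), put $r_n=J^{-t}+T^{-s}+\eta$. We have $\sigma_n\lesssim\lambda_0\sqrt{J\ell}\le\sqrt J\eta$. Part (1) and $J\eta=O(1)$ therefore give

$$\sqrt J\eta\,\|e\|_\infty=O_p(r_n).\tag{A.4}$$

By Lemma 1(2), (A.1) and (A.4), uniformly on $\mathcal I$,

$$\hat S_{Y-\hat m}=\hat S_{\tilde Y}-\hat S_e=S_{g(X^*)}-S_e+O_p(r_n),\qquad \hat S^{-1}=S^{-1}+O_p(\eta).$$

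The first coordinate of $S^{-1}S_{g(X^*)}$ is $g+O(T^{-s})$ by Lemma 2(1). It remains to show that $\sup_{\mathcal I}|\mu_j[e]|=O_p(r_n)$ for $j\le p$. The derivative of $\mu_j[e]$ is bounded by $CT\|e\|_\infty$, so it suffices to consider $u$ in a grid of mesh $n^{-2}$.

For such $u$, let $q\in\mathcal M$ satisfy $\bar\Delta(q,v)=\mu_j[v](u)$ for all $v\in\mathcal M$. Since $|\mu_j[v]|\le C\|v\|_1$, Lemma 4 gives $\|q\|_\infty\le C$. Moreover, $q$ depends only on subsample $p+2$.

Apply (C.2) to the pairs $(q,\tilde Y)$ and $(q,b_k)$. The entries have size $1$ for the first pair and at most $J$ for the second. Since $\sqrt J\eta=O(1)$, all $\hat H_{ij}$ are bounded, so $\|\hat H_{ij}\|_\phi\le C\lambda_0$. With probability tending to one, simultaneously over the grid,

$$|\mathcal E(q,\tilde Y)|\le C\eta,\qquad |\mathcal E(q,e)|\le C\sqrt J\eta\|e\|_\infty .$$

Now (A.3) with $v=q$, Lemma 3 and (A.4) complete the proof. ∎

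### A.2. Proof of Theorem 2

Under Assumption 4, $\lambda_a\asymp1+T^{\beta-a}$. For the first tuning, with $\rho=\rho_n$,

$$\sigma_n^2\lesssim\ell\big(J+T^{2\beta-2\alpha}+JT^{2\beta-2s}+JT^{4\beta+1}/n\big)\asymp\rho^2\ell\big(\rho^{-\nu_1}+\rho^{-\nu_2}+\rho^{-\nu_3}+\rho^{-\nu_4}/n\big)\le4\rho^2.$$

Since $T\le1/\rho$, $\rho\ge\ell^{1/\nu_1}$ and $t\ge1$,

$$TJ^2\ell\lesssim\rho^{1-1/t}\le1,\qquad TJ\ell\lesssim\ell^{t/(2t+1)}\le\ell^{1/3},\qquad \sigma_n\sqrt{J\log n}\lesssim\sqrt{\rho\log n}\to0.$$

Also $\eta^2\asymp T^{1-2s}\ell\rho^{-\nu_2}\le T^{1-2s}\to0$. Thus Theorem 1(1) applies and gives the rate $\rho$.

For the second tuning, $\eta\asymp T^{-s}$ and $J\lesssim T^s$. Hence $J\eta=O(1)$, which implies $TJ^2\ell=O(1)$. Furthermore,

$$TJ\ell\lesssim\ell^{(s+2\beta)/(2s+2\beta+1)}\le\ell^{1/3},\qquad \sigma_n\sqrt{J\log n}\lesssim J\eta\sqrt{(\log n)/T}\to0.$$

Theorem 1(2) gives the rate $T^{-s}$.

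Under Assumption 5, $\lambda_a\le\lambda_0\lesssim n^{1/10}$. All conditions of Theorem 1 hold. Every term in its bounds other than $T^{-s-\alpha}$ and $T^{-s}$ is $O(n^{-c})$. ∎

### A.3. Proof of Theorem 3

By symmetry take $d=1$. We use the following form of Fano's inequality. Suppose $M\to\infty$ and $\mathrm{KL}(\mathbb P_k\|\mathbb Q)\le\frac14\log M$ for $k=1,\dots,M$ and some law $\mathbb Q$. Then every rule for identifying $k$ has average error probability at least $3/4-o(1)$.

Let $f_0$, $p_0$, $\mathcal K$ and $\|\cdot\|_*$ be as defined before Lemma 6. Put $r=\lceil\beta\rceil$, or $r=1$ in the supersmooth case. Fix a smooth $\chi$ supported in $(0,1)$, with $\int\chi^2=1$, that is orthogonal to polynomials of degree less than $r$. For integers $T,J$, let $\chi_i$ be the 1-periodic extension of $\chi(Tx-i)$, $0\le i<T$, and let $\psi_k(z)=\chi(Jz-k+1)$, $1\le k\le J$. Put

$$A=c_0T^{-s},\qquad B=c_0T^{-\alpha},$$

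where $c_0$ is small. The constants $C$ below do not depend on $c_0$.

In all our distributions, $Y\in\{-1,1\}$, $m_2=\dots=m_D=0$, and $f(x,z)=f_0(x)\{1+\delta(x,z_1)\}$. Both $g$ and $\delta$ are 1-periodic in $x$ with mean zero. Let $P_*$ be the law of $(Y,X,Z)$ when $g=m_1=\delta=0$. Relative to $P_*$, one observation has density

$$\mathcal K\Big[\{1+\delta(\cdot,z_1)\}\{1+yg(\cdot)+ym_1(z_1)\}\Big](x).\tag{A.5}$$

If $\|h^{(j)}\|_\infty\le C_jT^j$ for all $j$, then $\|h\|_{C^s}\le CT^s$. By the Leibniz rule and interpolation, also $\|Fh\|_{H^a}\le CT^a$ when $F$ is $f_0$ or a fixed smooth cutoff. Hence all distributions below belong to $\mathcal P$ if $C_0$ is large and $c_0$ is small.

**Step 1: supersmooth errors.** Let $h(x)=\cos(2\pi Tx)$ with $T=\lceil C_1(\log n)^{1/\gamma}\rceil$. Take $g=Ah$, $\delta=B\chi(z_1)h$ and $m_1=-AB\chi/2$. The bracket in (A.5) equals

$$1+\delta+y\{g+AB\chi\,(h^2-\tfrac12)+m_1\delta\}.$$

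Every term except the first is, in $x$, a cosine of frequency $2\pi T$ or $4\pi T$. By Lemma 6(1), the $\chi^2$ divergence from $P_*$ is $o(1/n)$ when $C_1$ is large. The two $n$-sample laws are then at total variation distance $o(1)$. Their components differ by order $A$ in $g$ and order $AB$ in $m_1$, which proves both claims.

From now on the error is ordinary smooth.

**Step 2: the rate for $g$ and the first term of $\rho_n$.** Take $\delta=m_1=0$ and $g=A\chi_i$, with $T\asymp\ell^{-1/(2s+2\beta+1)}$. At least $cT$ of the $\chi_i$ have a whole bump in $\mathcal I$. By Lemma 6(2), the $n$-sample divergence from $P_*^{\otimes n}$ is at most $nA^2\|\chi_i\|_*^2\le Cc_0^2\log n$. Fano's inequality gives the claim for $g$.

Next take $\delta=g=0$ and $m_1=c_0J^{-t}\psi_k$, with $J\asymp\ell^{-1/(2t+1)}$. The divergence is at most $c_0^2nJ^{-2t-1}\le Cc_0^2\log n$. This gives the lower bound $\ell^{1/\nu_1}$.

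**Step 3: construction for the other terms.** Let $\rho$ be the largest of the last three terms in (1.3). Take $J\asymp\rho^{-1/t}$ and a power of two $T\asymp\rho^{-1/(s+\alpha)}$. Put

$$I_g=nT^{-2s-2\beta-1},\qquad I_f=nJ^{-1}T^{-2\alpha-2\beta-1}.$$

Then $TI_g\asymp n\rho^{\nu_2}$, $TI_f\asymp n\rho^{\nu_3}$ and $TI_gI_f\asymp n^2\rho^{\nu_4}$. There are two cases.

*Case I: $\nu_4\le2\max(\nu_2,\nu_3)$.* Then $\rho$ is the second or third term of (1.3), so $T\min(I_g,I_f)\le C\log n$.

*Case II: $\nu_4>2\max(\nu_2,\nu_3)$.* Then $\rho$ is the fourth term for large $n$, so $TI_gI_f\le C\log n$. Both $TI_g$ and $TI_f$ exceed a positive power of $n$, so $\max(I_g,I_f)\le n^{-c}$. Also, $\nu_4>2\nu_3$ and $t\geq 1$ give $(s+\alpha)/t\le\min(2s+1-2\alpha,\,s+\alpha)\le2s$. Thus $J\le CT^{2s}$.

Let $L\asymp n^{c_1}$ be a power of two, where $c_1>0$ is small and does not depend on $c_0$. Let $M=\lfloor\sqrt L\rfloor$. We may assume $L\le T$ and $M\le J$. Identify $i\in\{0,\dots,L-1\}$ with its vector of binary digits.

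Independently for each block $j=0,\dots,T/L-1$, draw $(\omega_{j1},\dots,\omega_{jM})$ uniformly from the $M$-tuples in $\{0,1\}^{\log_2L}$ whose pairwise Hamming distances are at least $r$. Draw independent uniform signs $\varsigma_{jk}$, and set

$$h_k=\sum_j\varsigma_{jk}\,e_{j,\omega_{jk}},\qquad e_{j,\omega}=\sum_{i=0}^{L-1}(-1)^{\omega\cdot i}\chi_{jL+i}.$$

The $h_k$ are identically distributed. Given all variables with second index different from $k$, the $\omega_{jk}$ are independent over $j$. Each is then uniform on a set of at least $L-M(1+\log_2L)^r\ge L/2$ points.

For every realization and $k\ne l$,

$$\|h_k\|_*+\|h_k^2-1\|_*\le CT^{-\beta},\qquad \|h_kh_l\|_*\le C(L/T)^{\beta}.\tag{A.6}$$

The first bound follows from Lemma 6, since $h_k^2=\sum_i\chi_i^2$ has mean one and period $1/T$.

For the second, take a polynomial of degree less than $r$. Its integral against $\chi_{jL+i}^2$ over block $j$ is a polynomial of degree less than $r$ in $i$, hence in the digits of $i$. It is therefore orthogonal to $(-1)^{(\omega_{jk}+\omega_{jl})\cdot i}$, which involves at least $r$ digits. So Lemma 6(2) applies to $h_kh_l$ with $T/L$ intervals.

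Put $\mathcal A_k=\{1,\dots,M\}$ if $I_g\le I_f$, and $\mathcal A_k=\{k\}$ otherwise. Hypothesis $k$ is the mixture over the random choice

$$g=Ah_k,\qquad \delta=B\sum_{l\in\mathcal A_k}\psi_l(z_1)h_l(x),\qquad m_1=-AB\psi_k .$$

The $M$ functions $m_1$ are nonrandom, have $C^t$ norm at most $Cc_0^2$, and are separated by order $c_0^2\rho$ in sup norm. The bracket in (A.5) equals

$$1+\delta+yg+yAB\Big\{\psi_k(h_k^2-1)+\sum_{l\in\mathcal A_k\setminus\{k\}}\psi_lh_kh_l-B\psi_k^2h_k\Big\}.$$

Apply $\mathcal K$ to the last term. By (A.6), $n$ times its squared $L_2(P_*)$ norm is at most

$$CML^{2\beta}nJ^{-1}T^{-2s-2\alpha-2\beta}\le CML^{2\beta}\min\big(T^{1-2\alpha}I_g,\ T^{1-2s}I_f\big).$$

This tends to zero in both cases if $c_1$ is small; in Case II we use $I_f\le1$ and $s\ge1$. By Pinsker's inequality, deleting the term changes the $n$-sample law by $o(1)$ in total variation, uniformly over realizations.

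We may therefore work with the mixture $\mathbb P_k$ of $n$-fold products of the densities

$$1+G_k+\sum_{l\in\mathcal A_k}F_l,\qquad G_k=yA\,\mathcal Kh_k(x),\qquad F_l=B\psi_l(z_1)\,\mathcal Kh_l(x).$$

**Step 4: the divergence.** If $I_g\le I_f$, call $G_k$ the weak term and $F_k$ the strong term. Otherwise exchange these names. Let $\mathbb Q$ be the mixture obtained by deleting the weak term. By the choice of $\mathcal A_k$, and because the $h_k$ are identically distributed, $\mathbb Q$ does not depend on $k$.

In Case I, convexity of the divergence and (A.6) give

$$\mathrm{KL}(\mathbb P_k\|\mathbb Q)\le Cc_0^2T\min(I_g,I_f)\le Cc_0^2\log n.$$

In Case II, convexity allows us to condition on all variables with second index different from $k$. Let $P_\circ$ have $P_*$-density $p_\circ=1+\sum_{l\in\mathcal A_k\setminus\{k\}}F_l\ge1/2$. Apply Lemma 7 to the strong and weak terms, each divided by $p_\circ$, with

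$$\vartheta^2=\max(I_g,I_f)/\min(I_g,I_f).$$

Its boundedness condition holds for small $c_0$. Indeed, $\vartheta A=B/\sqrt J$ if $I_g\le I_f$, and $\vartheta B=A\sqrt J\le Cc_0$ otherwise.

Let $\theta$ be the coefficient vector of $h_k$ in the system $(e_{j,\omega})$. This system is orthogonal in $L_2[0,1]$, with squared norms $L/T$. By Lemma 6(2), the exponent in Lemma 7 is $\theta'\Sigma\tilde\theta$ for a symmetric matrix with

$$\|\Sigma\|_{\rm op}\le Cc_0^2L\max(I_g,I_f).$$

This tends to zero for small $c_1$. Lemmas 7 and 8, with $T/L$ blocks, now give

$$\mathrm{KL}(\mathbb P_k\|\mathbb Q)\le\frac{4T}{\vartheta^{2}L^2}\big\{Cc_0^2L\max(I_g,I_f)\big\}^2\le Cc_0^4TI_gI_f\le Cc_0^4\log n .$$

In both cases the bound is below $\frac14\log M$ for small $c_0$. Fano's inequality gives the lower bound $\rho$, and Step 2 completes the proof. ∎

### A.4. Proof of Theorem 4

We have $\lambda_s=O(1)$. The strict inequalities on $\nu_2$ and $\nu_4$, together with $s+\alpha>1$, imply that

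$$\lambda_\alpha^2/J,\qquad \lambda_0^4T/n,\qquad TJ^2/n,\qquad TJ/n^{2/3}$$

are all $O(n^{-c})$. Thus Assumption 3 holds and $\sigma_n\asymp\sqrt{J\ell}$. Also $T^{-s-\alpha}=J^{-t}=o(\sqrt{J/n})$.

On the event (A.2), let $q\in\mathcal M$ satisfy $\bar\Delta(q,v)=v_d(z_0)$ for all $v\in\mathcal M$. We claim that

$$\|q\|_\infty\le CJ,\qquad \|q\|_1\le C,\qquad \|q\|_2^2\asymp J.$$

The first bound follows from Lemma 4. For the second, let $q^*\in\mathcal M$ represent the functional $v\mapsto\sum_{d'}\int v_{d'}\operatorname{sign}(q_{d'})$. Then $\|q\|_1=\bar\Delta(q^*,q)=q_d^*(z_0)\le C$ by Lemma 4. The two bounds give $\|q\|_2^2\le CJ$. If $v$ is the centered indicator of the cell containing $z_0$, then $1-1/J=\bar\Delta(q,v)\le CJ^{-1/2}\|q\|_2$. This proves the claim.

Apply (A.3) with $v=q$, so that its left side is $\hat m_d(z_0)-m_d^J(z_0)$. The following terms are $o_p(\sqrt{J/n})$:

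- $\bar\Delta(q,\tilde Y)$, by Lemma 3;
- $\mathcal E(q,e)=O_p(\sigma_n^2\sqrt{J\log n})$, by Lemma 5 and Theorem 1;
- the rows $i\le p$ in the expansion (C.1) of $\mathcal E(q,\tilde Y)$, which are $O_p(\lambda_\alpha\sqrt\ell)$ by (A.1), (C.2) and (C.3).

Let $\mathcal F$ be generated by all subsamples except $p+1$. The last row of (C.1) is the conditionally centered average, over subsample $p+1$, of

$$G=q(Z)\{\tilde Y\Psi_1(X)+\Psi_2(X)\},\qquad \Psi_1=\hat H_{p+1,p+1}*\mathbb K_0,\qquad \Psi_2=\sum_{j\le p}\hat H_{p+1,j}*\mathbb K_j .$$

Define $V_n=\operatorname{Var}(G|\mathcal F)$. By (C.3), $\|\Psi_i\|_2=O_p(1)$. Since $\Psi_i^{\rm ft}$ is supported on $[-T,T]$, also $\|\Psi_i\|_\infty=O_p(\sqrt T)$. Hence $V_n=O_p(J)$ and $E[G^4|\mathcal F]=O_p(J^3T)$.

For a lower bound, condition on $(X^*,Z,\epsilon)$ and then use Jensen's inequality in $\epsilon$:

$$V_n\ge cE[q^2\Psi_1(X)^2|\mathcal F]\ge cE\big[q^2\,(\hat H_{p+1,p+1}*K_0)(X^*)^2\,\big|\,\mathcal F\big].$$

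With probability tending to one, $\hat H_{p+1,p+1}\ge w/2$. Moreover $w*K_0\ge c$ on a fixed subinterval of $\mathcal I$. Thus $V_n\ge c\|q\|_2^2\ge cJ$.

The conditional Lyapunov ratio is $O_p(JT/n)=o_p(1)$. The conditional central limit theorem and bounded convergence give the result. ∎

## Appendix B. Proofs for Section 4

### B.1. Proof of Theorem 5

Symmetry and Assumption 1 imply $\phi>0$. Choose $\varsigma\in(0,1]$ with $E|\epsilon|^\varsigma<\infty$. Hoeffding's inequality on a grid of polynomial size, together with $|\cos\tau y-\cos\tau'y|\le2|\tau-\tau'|^\varsigma|y|^\varsigma$, gives

$$\sup_{|\tau|\le T}|\check\phi^2-\phi^2|\le C\sqrt\ell$$

with probability tending to one.

For each tuning, $\lambda_0^4\ell\to0$. In the ordinary smooth case, $\beta\le\alpha$ gives $T^{4\beta}\ell\lesssim1/J$ for the first tuning, and $\beta\le s$ gives $T^{4\beta}\ell\le1/T$ for the second. In the supersmooth case, $\lambda_0\lesssim n^{1/10}$. Hence, with probability tending to one, $\check\phi\ge\phi/2$ and $|\phi/\check\phi-1|\le C\sqrt\ell/\phi^2$ on $[-T,T]$.

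Condition on such a $\check\phi$. The error of each estimated moment is $\xi+\zeta$, where $\xi$ is centered and satisfies Lemma 1, and

$$|\zeta^{\rm ft}|\le C\sqrt\ell\,|f_Q^{\rm ft}|\,\phi^{-2}\,1_{[-T,T]}.$$

For every $Q$ used in the proof of Theorem 1, Assumptions 2(2) and 7(3) and Minkowski's inequality give $\|f_Q\|_{H^a}\le C$. By the Cauchy–Schwarz inequality and Plancherel's identity,

$$\Big|\int h\zeta\Big|\le C\lambda_a\sqrt\ell\,\|h\|_\phi,\qquad \|\zeta\|_\infty\le C\lambda_a\eta,\qquad \|\zeta\|_2\le C\lambda_a\lambda_0\sqrt\ell .$$

In the ordinary smooth case, $\lambda_a=O(1)$ and $\log n\le T$ eventually. So $\xi+\zeta$ satisfies all three bounds of Lemma 1. These bounds, applied conditionally, are the only properties of the moment errors used in proving Theorems 1 and 2.

In the supersmooth case the bounds hold with $\ell$ and $1/n$ replaced by $n^{-4/5}\log n$. After this replacement, $J\eta$ and $\sigma_n\sqrt{J\log n}$ are still $O(n^{-c})$. The same proof applies, and the bias terms dominate. ∎

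## Appendix C. Lemmas

Lemmas 1–5 are stated under Assumptions 1–3, for large $n$. Write

$$f_Q(x)=E[Q|X^*=x]f_{X^*}(x),\qquad \|h\|_\phi^2=\int_{-T}^T|h^{\rm ft}/\phi|^2d\tau .$$

Then $\|h\|_\phi\le\lambda_a\|h\|_{H^a}$ for $a\ge0$.

Say that a function $Q$ of $(Y,Z)$ has *size* $\kappa$ if $f_{Q^2}\le C\kappa$, and if $|Q|\le C\sqrt{\kappa/(T\ell)}$ whenever $|Y|\le n^{1/7}$. Let $q(Z)$ be bounded. Assumption 2(1) and the bounds on $TJ\ell$ and $TJ^2\ell$ in Assumption 3 give the following sizes:

- $q$ and $q\tilde Y$ have size $1$;
- $qb_k$ and $b_k\tilde Y$ have size $J$;
- $b_kb_l$ has size $J^2$, unless $b_k$ and $b_l$ belong to the same cell of the same coordinate.

The event $\Omega=\{\max_j|Y_j|\le n^{1/7}\}$ has probability at least $1-C_0n^{-1/7}$.

**Lemma 1.** *Let $Q$ have size $\kappa$, let $\xi=\hat\mu_k[Q]-\mu_k[Q]$, and let $h\in L_1\cap L_2$ be nonrandom. On $\Omega$, outside an event of probability at most $n^{-10}$,*

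**(1)** $|\int h\xi|\le C\sqrt{\kappa\ell}\,\|h\|_\phi$, *and*

**(2)** $\sup_{\mathcal I}|\xi|\le C\sqrt\kappa\,\eta$.

*Moreover,* **(3)** $E\int_{\mathcal I}\xi^2\le C\kappa\lambda_0^2T/n$.

*Proof.* Let $\Psi^{\rm ft}$ be supported on $[-T,T]$. Then $\|\Psi\|_\infty\le\sqrt T\|\Psi\|_2$, and independence of $\epsilon$ gives $E[Q^2\Psi(X)^2]\le C\kappa\|\Psi\|_2^2$.

Multiply $Q$ by $1\{|Y|\le n^{1/7}\}$. This changes nothing on $\Omega$. By the Cauchy–Schwarz inequality, it changes $E[Q\Psi(X)]$ by at most $C\sqrt{\kappa/n}\|\Psi\|_2$. The truncated variable $Q\Psi(X)$ is bounded by $C\sqrt{\kappa/\ell}\|\Psi\|_2$. Bernstein's inequality bounds the deviation of its average by $C\sqrt{\kappa\ell}\|\Psi\|_2$, outside an event of probability $n^{-13}$.

For (1), take $\Psi=h*\mathbb K_k$, for which $\|\Psi\|_2\le C\|h\|_\phi$. Taking $\Psi=\mathbb K_k(\cdot-u)$, for which $\|\Psi\|_2\le C\lambda_0\sqrt T$, gives (3), and gives (2) on a grid of mesh $n^{-2}$. On $\Omega$ we have $|\xi'|\le C\lambda_0T^{3/2}\sqrt{\kappa/\ell}$, which extends (2) to $\mathcal I$. ∎

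The lemma is used $O(n^4)$ times, so all its applications hold together with probability tending to one.

Put $\pi_R=S^{-1}S_R$. Let $H_{ij}$ be $w/\det S$ times the $(i,j)$ cofactor of $\Gamma(Q,R)$. The Schur complement formula gives $H_{p+1,p+1}=w$ and $H_{p+1,j}=-w\pi_{R,j}$ for $j\le p$.

We use two facts from Bahouri, Chemin and Danchin (2011, Corollary 2.86 and Theorem 2.87). For $a>0$, the space $H^a\cap L_\infty$ is an algebra with bounded multiplication. If $F$ is smooth and $F(0)=0$, then $h\mapsto F\circ h$ maps bounded subsets of this space to bounded subsets.

**Lemma 2.** **(1)** *On $\mathcal I$, the eigenvalues of $S$ lie in $[c,C]$, and*

$$\pi_{g(X^*),j}(u)=1\{j<s\}\,T^{-j}g^{(j)}(u)/j!+O(T^{-s}).$$

**(2)** *Let $q,\tilde q$ be additive, with $\|q\|_1+\|\tilde q\|_1+\sum_d\int|q_d\tilde q_d|\le C$. The entries of $\Gamma(q,\tilde q)$ and $\Gamma(q,\tilde Y)$ are bounded on $\mathcal I$, and $\|w\|_\phi\le C\lambda_s$. For $\Gamma(q,\tilde q)$ we have $\|H_{ij}\|_\phi\le C\lambda_\alpha$. For $\Gamma(q,\tilde Y)$,*

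$$\|H_{ij}\|_\phi\le C(\lambda_s+\lambda_\alpha),\qquad \|H_{p+1,j}\|_\phi\le C(\lambda_s+J^{-t}\lambda_\alpha).$$

*Proof.* (1) $W$ is analytic, hence positive almost everywhere. For $u\in\mathcal I$, the set $T(\mathcal I-u)$ contains $[0,1]$ or $[-1,0]$. The bounds on $f$ then give those on $S$.

Assumption 2 implies $(1+g^2)f\le C$. Let $g_u$ be the Taylor polynomial of $g^\circ$ of degree $\lceil s\rceil-1$ at $u\in\mathcal I$. Since $g=g^\circ$ near $\mathcal I$,

$$|g(x)-g_u(x)|\le C\{1+|g(x)|\}|x-u|^s\quad\text{for all }x.$$

Hence $S_{(g-g_u)(X^*)}(u)=O(T^{-s})$. The local regression reproduces $g_u$, which proves (1).

(2) Call a function on $\mathcal I$ *$a$-regular* if it equals $h_1+h_2$ there, with $\|h_1\|_{H^a}+\|h_1\|_\infty\le C$ and $|h_2|\le CT^{-a}$. Sums and products preserve this property. If $h$ is $a$-regular, then $\|wh\|_\phi\le C(\lambda_a+\lambda_0T^{-a})\le C\lambda_a$.

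By Minkowski's inequality, $f_{X^*}$, $f_q$, $f_{\tilde q}$ and $f_{q\tilde q}$ are bounded in $H^\alpha\cap L_\infty$. Since $\|K_k\|_{L_1}\le C$, so are the entries of $\Gamma(q,\tilde q)$. By (1) and the composition property, $1/\det S$ is $\alpha$-regular.

Next,

$$f_{q\tilde Y}=g^\circ f_q+f_{q(m-m^J)}+(g-g^\circ)f_q .$$

The first two terms are bounded in $H^{\min(s,\alpha)}\cap L_\infty$. The third is bounded and vanishes on $\mathcal I^+$, so its contribution to $\mu_k$ on $\mathcal I$ decays faster than every power of $T$. The same holds with $q=1$. The entries of $\Gamma(q,\tilde Y)$ are therefore $\min(s,\alpha)$-regular. This proves all claims but the last.

For the last, write $\pi_{\tilde Y}=\pi_{g(X^*)}+\pi_{m-m^J}$. The second term is $J^{-t}$ times a vector of $\alpha$-regular functions. For the first, use (1) and

$$\|wT^{-j}g^{(j)}\|_\phi\le CT^{-j}\lambda_{s-j}\le C\lambda_s,\qquad j<s.\qquad∎$$

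**Lemma 3.** *On the event (A.2), $|\bar\Delta(v,\tilde Y)|\le C(J^{-t}+T^{-s-\alpha})\|v\|_1$ for all $v\in\mathcal M$.*

*Proof.* Let $\|v\|_1=1$. We have $\operatorname{cov}_u(v,U)=0$ and $|\operatorname{cov}_u(v,m-m^J)|\le CJ^{-t}$. It remains to treat $g$.

Let $r_u(x)=g(x)-\sum_j\pi_{g(X^*),j}(u)\{T(x-u)\}^j$. By the proof of Lemma 2(1),

$$|r_u(x)|\le CT^{-s}\{1+|g(x)|\}(1+T|x-u|)^p .$$

Choose a smooth $F$ with $F(0)=0$ and $F(y)=1/y$ on $[1/C_0,C_0]$. Then $h=f_v\,F(f_{X^*})$ is bounded in $H^\alpha\cap L_\infty$, and $f_v=hf_{X^*}$ on $\mathcal I$. For every polynomial $P_u$ of degree at most $p$, the normal equations give

$$\operatorname{cov}_u(v,g(X^*))=\int K_0(x-u)\,r_u(x)\big\{(f_v-hf_{X^*})+(h-P_u)f_{X^*}\big\}(x)\,dx .$$

The function $(1+|g|)(f_v-hf_{X^*})$ is bounded and vanishes on $\mathcal I$. So the first part is $O(T^{-s-\alpha})$ on the support of $w$. The second part is at most

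$$CT^{-s}\int W(y)(1+|y|)^p\,|(h-P_u)(u+y/T)|\,dy .$$

Let $P_u$ be the degree $p$ Taylor polynomial at $u$ of the function with Fourier transform $h^{\rm ft}1_{[-T,T]}$. The transform of $u\mapsto(h-P_u)(u+y/T)$ is $h^{\rm ft}(\tau)$ times a factor. This factor has modulus $1$ for $|\tau|>T$ and at most $|y\tau/T|^{p+1}$ otherwise. In both ranges it is at most $(1+|y|)^{p+1}|\tau/T|^\alpha$.

The $L_2(du)$ norm of that function is therefore at most $C(1+|y|)^{p+1}T^{-\alpha}$. Integrate against $w(u)$ with the Cauchy–Schwarz inequality, and then integrate over $y$. ∎

**Lemma 4.** *On the event (A.2), every $e\in\mathcal M$ satisfies*

$$\|e\|_\infty\le C\sup_{0\ne v\in\mathcal M}|\bar\Delta(v,e)|/\|v\|_1.$$

*Proof.* Denote the supremum by $\Lambda$. For any constant $y$, $\int(e(z)-y)^2dz\ge\sum_d\int e_d^2$. The least squares interpretation of $\operatorname{cov}_u$ and the lower bound on $f$ then give $\bar\Delta(e,e)\ge c\|e\|_2^2$. Hence $\|e\|_1\le\|e\|_2\le C\Lambda$.

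Let $v$ be the restriction of $e_d$ to a cell on which the supremum of $|e_d|$ is largest. Centering $v$ puts it in $\mathcal M$, leaves $\bar\Delta(v,e)$ unchanged, and at most doubles $\|v\|_1$. On $\mathcal I$,

$$\operatorname{cov}_u(v,e)=\mu_0[v^2]+\sum_{d'\ne d}\mu_0[ve_{d'}]-S_v'S^{-1}S_e\ge c\|v\|_2^2-C\|v\|_1\|e\|_1 .$$

Since $v$ is a polynomial on its cell, $\|v\|_2^2\ge c\|v\|_1\|e_d\|_\infty$. Integrating in $u$ gives $\|e_d\|_\infty\le C(\Lambda+\|e\|_1)\le C\Lambda$. ∎

**Lemma 5.** *Uniformly over $v,e\in\mathcal M$,*

**(1)** $|\mathcal E(v,\tilde Y)|\le O_p(\sigma_n)\|v\|_1$, *and*

**(2)** $|\mathcal E(v,e)|\le O_p(\sigma_n\sqrt{J\log n})\|v\|_1\|e\|_\infty$.

*Proof.* Replace the rows of $\Gamma(Q,R)$ by those of $\hat\Gamma(Q,R)$ one at a time, from the top. This gives

$$\mathcal E(Q,R)=\sum_{i,j=0}^{p+1}\int\hat H_{ij}\,\xi_{ij}\,du,\qquad \xi_{ij}=\hat\Gamma_{ij}-\Gamma_{ij}.\tag{C.1}$$

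Here $\hat H_{ij}$ is $\hat w$ times the $(i,j)$ cofactor of the matrix in which only the rows above row $i$ are estimated. So $\hat H_{ij}$ does not depend on subsample $i$, and it never contains the estimated last row.

Let $\kappa_{ij}$ be the size of the variable in entry $(i,j)$. Conditioning on the other subsamples and applying Lemma 1(1) gives

$$\Big|\int\hat H_{ij}\xi_{ij}\Big|\le C\sqrt{\kappa_{ij}\ell}\,\|\hat H_{ij}\|_\phi,\qquad \|\hat H_{ij}\|_\phi\le\|H_{ij}\|_\phi+C\lambda_0\|\hat H_{ij}-H_{ij}\|_2 .\tag{C.2}$$

This remains valid when $Q$ depends on subsample $p+2$.

(1) Take $(Q,R)=(b_k,\tilde Y)$. Then $\kappa_{ij}=J$ in the last row and $\kappa_{ij}=1$ elsewhere. The estimated moments in the $\hat H_{ij}$ form a fixed finite collection that does not depend on $k$. Each has size one and is uniformly within $C\eta$ of its bounded target. Hence $|\hat H_{ij}-H_{ij}|$ is at most $Cw$ times the sum of their absolute errors. Lemmas 1(3) and 2 give, simultaneously in $k$,

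$$\|\hat H_{ij}\|_\phi\le O_p\big(\lambda_0^2\sqrt{T/n}\big)+\begin{cases}C(\lambda_s+\lambda_\alpha),&i\le p,\\ C(\lambda_s+J^{-t}\lambda_\alpha),&i=p+1.\end{cases}\tag{C.3}$$

Thus $\max_k|\mathcal E(b_k,\tilde Y)|=O_p(\sigma_n)$, and (A.1) proves (1).

(2) First take $(Q,R)=(b_k,b_l)$, where the two functions do not share a cell. We use Lemma 1(2). If $j=p+1$, the cofactor omits the last column, so $|\hat H_{ij}-H_{ij}|\le C\eta w$. If $j\le p$, it is linear in that column, so $|\hat H_{ij}-H_{ij}|\le C\sqrt J\eta w$. The corner entry has size $J^2$, and all others have size at most $J$. By (C.2) and Lemma 2,

$$|\mathcal E(b_k,b_l)|\le C\sqrt\ell\,\big(J\lambda_s+\sqrt J\lambda_\alpha+J\lambda_0\eta\big)\le C\sigma_n\sqrt{J\log n}.$$

For each $k$, only $p+1$ functions $b_l$ share its cell. For these, the same argument applies to the pair $(b_k,b_l/J)$. Hence

$$\max_kJ^{-1}\sum_l|\mathcal E(b_k,b_l)|\le C\sigma_n\sqrt{J\log n},$$

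and (A.1) proves (2). ∎

The remaining lemmas are used for the lower bounds. Let $f_0$ be the average of the density $(1-\cos x)/(\pi x^2)$ and its translate by $\pi$. Then $f_0^{\rm ft}$ is Lipschitz and supported on $[-1,1]$. Both $f_0$ and $p_0=f_0*f_\epsilon$ are at least $c/(1+x^2)$. Define

$$\mathcal Kh=\{(f_0h)*f_\epsilon\}/p_0,\qquad \|h\|_*^2=\int(\mathcal Kh)^2p_0 .$$

Since $\mathcal K$ is a conditional expectation, $|\mathcal Kh|\le\|h\|_\infty$.

**Lemma 6.** *Let $h(x)=\sum_{k\ne0}a_ke^{2\pi\mathrm ikx}$ be real and smooth. Then $\int f_0h=0$, and under Assumption 6:*

**(1)** $\|h\|_*^2\le C\sum_k|a_k|^2\sup_{|\tau+2\pi k|\le1}\{|\phi(\tau)|+|\phi'(\tau)|\}^2$.

**(2)** *Suppose Assumption 4 holds, and $h$ is orthogonal to polynomials of degree less than $r=\lceil\beta\rceil$ on each of $K$ equal subintervals of $[0,1]$. Then $\|h\|_*\le CK^{-\beta}\|h\|_{L_2[0,1]}$.*

*Proof.* The transform of $(f_0h)*f_\epsilon$ is $\sum_ka_kf_0^{\rm ft}(\tau+2\pi k)\phi(\tau)$. It vanishes at zero, and its terms have disjoint supports. Use $1/p_0\le C(1+x^2)$ and apply Plancherel's identity to this transform and its derivative. This proves (1).

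In (2), the first $r$ iterated primitives of $h$, started at zero, vanish at all endpoints of the subintervals. The $r$th is therefore periodic, with $L_2[0,1]$ norm at most $K^{-r}\|h\|_{L_2[0,1]}$. So

$$\sum_k|a_k|^2|2\pi k|^{-2r}\le K^{-2r}\sum_k|a_k|^2.$$

By Hölder's inequality the same holds with $\beta$ in place of $r$. Now apply (1). ∎

The next proof uses the following inequality (Ahlswede and Gács, 1976). Take any distribution on $\{-1,1\}^n$, and flip each coordinate independently with probability $(1-b)/2$, where $0\le b\le1$. The divergence of the result from the uniform distribution is at most $b^2$ times the original divergence.

**Lemma 7.** *Let $P_\circ$ be a probability measure, $\theta$ a random index and $\vartheta\ge1$. Let $u_\theta,v_\theta$ have $P_\circ$-mean zero, with $|u_\theta|+\vartheta|v_\theta|\le1/2$. Let $\mathbb P$ and $\mathbb Q$ be the mixtures over $\theta$ of the $n$-fold products of the $P_\circ$-densities $1+u_\theta+v_\theta$ and $1+u_\theta$. Then*

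$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le\vartheta^{-2}\log E\exp\big\{4n\langle u_\theta,u_{\tilde\theta}\rangle+4n\vartheta^2\langle v_\theta,v_{\tilde\theta}\rangle\big\},$$

*where $\tilde\theta$ is an independent copy of $\theta$ and the inner products are in $L_2(P_\circ)$.*

*Proof.* Attach a sign $\zeta$ to each observation $o$. Let $\bar P$ be the product of $P_\circ$ and the uniform law on signs. For $y\in\{0,1,\vartheta\}$, let $\mathbb M_y$ be the mixture of $n$-fold products of the $\bar P$-density

$$1+2u_\theta(o)+2y\zeta v_\theta(o).$$

Keep $o$ if $\zeta=1$, and otherwise replace it by a fresh draw from $P_\circ$. Given $\theta$, the output has density $1+u_\theta+yv_\theta$. By data processing, $\mathrm{KL}(\mathbb P\|\mathbb Q)\le\mathrm{KL}(\mathbb M_1\|\mathbb M_0)$.

The law of $(o_1,\dots,o_n)$ under $\mathbb M_y$ does not depend on $y$. Under $\mathbb M_0$ the signs are conditionally uniform. Flipping each sign with probability $(1-1/\vartheta)/2$ turns $\mathbb M_\vartheta$ into $\mathbb M_1$. The inequality above, applied conditionally on the $o_i$, and then the chain rule give

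$$\mathrm{KL}(\mathbb M_1\|\mathbb M_0)\le\vartheta^{-2}\,\mathrm{KL}(\mathbb M_\vartheta\|\mathbb M_0)\le\vartheta^{-2}\,\mathrm{KL}(\mathbb M_\vartheta\|\bar P^{\otimes n}).$$

By Jensen's inequality, the last divergence is at most the logarithm of the second moment of the likelihood ratio. That moment is

$$E\big(1+4\langle u_\theta,u_{\tilde\theta}\rangle+4\vartheta^2\langle v_\theta,v_{\tilde\theta}\rangle\big)^n .$$

The bracket is the integral of a product of two densities, so it is nonnegative. Use $1+x\le e^x$. ∎

**Lemma 8.** *Let $\theta\in\mathbb R^{KL}$ consist of $K$ independent blocks of length $L$. In each block, one position is drawn uniformly from a set of at least $L/2$ positions and receives an independent uniform sign; the other entries are zero. If $\tilde\theta$ is an independent copy and $\|\Sigma\|_{\rm op}\le1/2$, then*

$$\log E\exp(\theta'\Sigma\tilde\theta)\le4K\|\Sigma\|_{\rm op}^2/L .$$

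*Proof.* Given the positions, $\theta'\Sigma\tilde\theta$ is a bilinear form in two independent sign vectors. Its matrix is a $K\times K$ submatrix $\Sigma_0$ of $\Sigma$. Since $\cosh x\le e^{x^2/2}$, replacing each sign vector in turn by a standard normal vector cannot decrease the exponential moment. That moment is therefore at most

$$\det(I-\Sigma_0'\Sigma_0)^{-1/2}\le\exp(\|\Sigma_0\|_F^2),$$

where $\|\cdot\|_F$ is the Frobenius norm.

Now fix the positions of $\tilde\theta$. The squared row norms of $\Sigma_0$ are independent and lie in $[0,1]$. The sum of their means is at most $2/L$ times the sum of $K$ squared column norms of $\Sigma$, hence at most $2K\|\Sigma\|_{\rm op}^2/L$. The inequality $e^x\le1+2x$ on $[0,1]$ finishes the proof. ∎
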